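\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{algorithm,amsmath,amssymb}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\SK}{\mathcal{S}_K(\mathcal{G})}

\title{\LARGE\bf Learning Static Distributed Stabilizing Controllers for\\ Almost Every Connected Network of Actuated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a static gain that stabilizes a continuous-time linear multi-agent system and respects a prescribed communication graph. The data are noise-free and sufficiently rich, and no initial stabilizing gain is given. Jing et al.\ solve this problem when a Lyapunov inequality has a sparse solution. We replace that hypothesis by a rank condition that almost every plant satisfies. Let the plant be stabilizable, and let the actuated agents form a connected dominating set. If a rank defect $\delta$ of the plant is at most the smallest input dimension of an actuated agent, then a randomized damped policy iteration, whose gains all respect the graph, almost surely reaches a stabilizing gain in finitely many steps. The threshold on $\delta$ is best possible. In particular, on a connected graph in which every agent has an input, for arbitrary couplings and almost all local dynamics, any decay rate is achieved by a static feedback in which each agent broadcasts one scalar. For rational data, a variant runs in expected polynomial time. Learning is centralized, and the gains can be large.
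\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can compute the linear quadratic regulator (LQR) of an unknown plant by running Kleinman's policy iteration \cite{Kleinman} on recorded trajectories \cite{JiangJiang}. The iteration has to start from a stabilizing gain. One remedy is to damp the plant artificially and then withdraw the damping \cite{Feng,Lamperski}. Jing, Bai, George, Chakrabortty and Sharma \cite{Jing} prove two theorems along this line. By the first, damped policy iteration converges to the centralized optimal gain if the initial damping is large enough and its decrement is small enough. By the second, a centralized stabilizing gain $K_s$ can be converted into one that respects a given graph, provided that
\begin{equation}\label{lmi}
(A-BK_s)^TP+P(A-BK_s)\prec0
\end{equation}
has a solution $P\succ0$ with the sparsity pattern of the graph.

The centralized problem has since received many solutions \cite{Chen,Bias,Perdomo,Wu}. For static gains on a prescribed graph, the available guarantees still rest on the feasibility of matrix inequalities, whether the design is model-based \cite{Furieri,Watanabe} or data-driven \cite{Eising,Yang}. Versions of the problem with bounded gains are NP-hard \cite{Blondel}. General existence results use dynamic controllers, whose order grows with that of the whole plant \cite{WangDavison,Corfmat,Kim}. Static decentralized pole assignment is known for generic triples $(A,B,C)$, under conditions on the channel dimensions \cite{XWang}. It does not apply here, because a block diagonal $B$ and measurements that select states are not generic.

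In this paper, we carry the damping iteration through to zero within the set of gains that respect the graph. Theorem~\ref{th main} gives the conclusion of \cite[Theorem~2]{Jing} under a rank condition in place of \eqref{lmi}, and for a single agent it gives the conclusion of \cite[Theorem~1]{Jing}. The rank condition fails only on a null set of plants, whereas \eqref{lmi} can lack a sparse solution on an open set, for every $K_s$. Consequently, on a connected graph of actuated agents, static distributed stabilization is possible for almost every plant, however strong the couplings are (Theorem~\ref{th generic}). To our knowledge this is new even when the model is known. We also show in what sense the rank condition is necessary (Theorem~\ref{th exact}).

The construction uses high gain to force certain local outputs to agree. The agents then act on the remaining dynamics only through a weighted sum of their inputs, and a sum of local feedbacks can be any feedback of the full state. The main work is to show that forcing agreement need not destroy stabilizability. Several ingredients are borrowed. Order reduction by high gain is classical \cite{Young}, and its network form is known as blended dynamics \cite{LeeShim}, which \cite{Kim} uses to build dynamic controllers. Perturbation of degenerate gains appears in static pole assignment \cite{XWang,Leventides}. Random local feedback appears in \cite{Corfmat}, and our rank condition resembles the fixed mode test of \cite{Anderson}.

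Section~\ref{sec alg} presents the algorithm and the main theorem. Section~\ref{sec which} examines which plants it covers, and Section~\ref{sec ex} contains examples. Section~\ref{sec con} concludes. Theorem~\ref{th main} is proved in the appendix.

\textbf{Notation}: We write $X^+$ for the Moore--Penrose inverse, $\|\cdot\|$ for the Euclidean and spectral norms, and $\succ,\succeq$ for the ordering of symmetric matrices. For a set $S$ of agents, $n_S$ and $m_S$ are its total state and input dimensions, $S^c$ is its complement, and $X_S$ consists of the columns of $X$ that correspond to the states of $S$.

\section{Structured Policy Iteration without an Initial Stabilizing Controller}\label{sec alg}

Consider $N$ agents with dynamics
\begin{equation}\label{mas}
\dot x_i=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j+B_iu_i,
\end{equation}
where $x_i\in\mathbb{R}^{n_i}$ and $u_i\in\mathbb{R}^{m_i}$. In stacked form, $\dot x=Ax+Bu$ with $B=\diag\{B_1,\dots,B_N\}\in\mathbb{R}^{n\times m}$ and $m\ge1$. After redundant inputs are discarded, $B$ has full column rank, and we assume this throughout. We allow $m_i=0$. Let $\mathcal{V}_a=\{i:m_i\ge1\}$ be the set of \emph{actuated} agents, and let $m_{\min}=\min_{i\in\mathcal{V}_a}m_i$.

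The agents communicate over an undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$. Let $\SK$ be the set of gains $K\in\mathbb{R}^{m\times n}$ whose block $K(i,j)$ vanishes whenever $i\neq j$ and $\{i,j\}\notin\mathcal{E}$. The couplings $A_{ij}$ need not follow $\mathcal{G}$.

\begin{assumption}\label{as graph}
The set $\mathcal{V}_a$ induces a connected subgraph of $\mathcal{G}$, and every other agent has a neighbor in $\mathcal{V}_a$.
\end{assumption}

If all agents are actuated, this says that $\mathcal{G}$ is connected. If in addition the couplings follow $\mathcal{G}$, as in \cite{Jing}, it is no restriction, since the components of $\mathcal{G}$ can be treated separately.

\begin{problem}\label{prob}
Given one trajectory $\mathcal{D}=\{x(t),u(t):t\in[0,\tau]\}$ of \eqref{mas}, with $A$ and $B$ unknown, find $K\in\SK$ such that $A-BK$ is Hurwitz.
\end{problem}

\subsection{The Data and the Rank Defect}

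\begin{assumption}\label{as data}
The $n+m$ scalar components of $(x,u)$ are linearly independent in $L^2[0,\tau]$.
\end{assumption}

This follows from the rank assumption of \cite{Jing}, which involves $n(n+1)/2+mn$ quadratic regressors. Indeed, a relation $c^Tx+d^Tu=0$, multiplied by one component of $x$, is a relation among those regressors.

Under Assumption~\ref{as data}, the components of $\phi(t)=\int_0^t(x^T,u^T)^Tds$ are linearly independent functions. So there are instants $t_1,\dots,t_{n+m}$ for which the matrix $\Phi$ with columns $\phi(t_l)$ is invertible. If $\Delta$ has columns $x(t_l)-x(0)$, then
\begin{equation}\label{data}
[A,\ B]=\Delta\Phi^{-1}.
\end{equation}
In the algorithm, $A$ and $B$ stand for these data expressions, as in \cite{DePersis}. Thus the data determine the plant, both here and in \cite{Jing}. The difficulty of Problem~\ref{prob} lies in the constraint on $K$.

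We define the \emph{defect} of the plant as
\begin{equation}\label{defect}
\delta=\max_{\re\lambda\ge0,\ S\subseteq\mathcal{V}}\big\{n_S+m_{S^c}-\rank[(A-\lambda I)_S,\ B]\big\}.
\end{equation}
Taking $S=\emptyset$ shows that $\delta\ge0$. The defect does not depend on $\mathcal{G}$, and the algorithm does not compute it.

\subsection{The Blended System}

Fix an integer $q$ with $1\le q\le m_{\min}$. It will be the number of scalars that an agent transmits. Take a block diagonal $C_0\in\mathbb{R}^{m\times n}$, with blocks of size $m_i\times n_i$, such that $C_0B$ is invertible. Take also $J\in\mathbb{R}^{m\times q}$ whose blocks $J_i\in\mathbb{R}^{m_i\times q}$, $i\in\mathcal{V}_a$, have rank $q$. The matrix $C=(C_0B)^{-1}C_0=\diag\{C_1,\dots,C_N\}$ satisfies $CB=I$. Define $M\succeq0$ by
\begin{equation}\label{M}
\begin{split}
y^TMy={}&\sum_{i\in\mathcal{V}_a}\|y_i-J_iJ_i^+y_i\|^2\\
&+\sum_{\{i,j\}\in\mathcal{E},\ i,j\in\mathcal{V}_a}\|J_i^+y_i-J_j^+y_j\|^2 .
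\end{split}
\end{equation}
By Assumption~\ref{as graph}, $\ker M=\im J$. Hence $\Pi=I-JJ^+$ is the orthogonal projector onto $\im M$.

Let the columns of $U$ be a basis of $\ker\Pi C$, a space of dimension $r=n-m+q$. The matrix $I-B\Pi C$ projects onto this space. With $W=U^+(I-B\Pi C)$ we therefore have
\begin{equation}\label{split}
UW+B\Pi C=I,\quad WU=I,\quad WB\Pi=0 .
\end{equation}
The \emph{blended system} is the pair
\begin{equation}\label{blend}
\bar A=WAU,\qquad \bar B=WB(J^+)^T .
\end{equation}
It has $r$ states and $q$ inputs, and \eqref{split} gives $WB=\bar BJ^T$.

Every gain $L\in\mathbb{R}^{q\times r}$ of the blended system can be shared among the agents. Let $\pi(j)=j$ for $j\in\mathcal{V}_a$, and let $\pi(j)$ be an actuated neighbor of $j$ otherwise. Write $LW=[h_1,\dots,h_N]$ with $h_j\in\mathbb{R}^{q\times n_j}$. Define $H\in\mathbb{R}^{m\times n}$ by
\begin{equation}\label{H}
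H(\pi(j),j)=(J_{\pi(j)}^+)^Th_j,\qquad j\in\mathcal{V},
\end{equation}
all other blocks being zero. Then $J^TH=LW$. We use gains of the form
\begin{equation}\label{K}
K=H+\gamma MC,\qquad\gamma\ge0 .
\end{equation}
They belong to $\SK$. To implement $u=-Kx$, an actuated agent $j$ broadcasts $J_j^+C_jx_j\in\mathbb{R}^q$ to its neighbors, and any other agent $j$ sends $h_jx_j\in\mathbb{R}^q$ to $\pi(j)$. In particular, $\rank K(i,j)\le q$ for $i\ne j$.

The next lemma transfers stability from the blended system to the plant.

\begin{lemma}\label{le lift}
Let $\alpha\ge0$, $\mu>0$, $P\succ0$ and $L$ satisfy
\begin{equation}\label{lyapineq}
(\bar A-\alpha I-\bar BL)^TP+P(\bar A-\alpha I-\bar BL)\preceq-\mu I .
\end{equation}
Put $X=W^TPW+C^T\Pi C$ and
\[
\Psi=(A-\alpha I-BH)^TX+X(A-\alpha I-BH).
\]
Then $A-\alpha I-BK$ is Hurwitz for the gain \eqref{K} whenever
\begin{equation}\label{gamma}
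\gamma\ge\|M^+\|\big(1+\|B^T\Psi B\|+\|U^T\Psi B\|^2/\mu\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{split}, $x=Uz+Be$ with $z=Wx$ and $e=\Pi Cx$. Since $x^TXx=z^TPz+\|e\|^2$, we have $X\succ0$. From $WBM=0$ and $CB=I$ we get $XBM=C^TM$. Thus
\[
2x^TX(A-\alpha I-BK)x=x^T\Psi x-2\gamma e^TMe .
\]
Moreover, $XU=W^TP$ and $W(A-\alpha I-BH)U=\bar A-\alpha I-\bar BL$. So $U^T\Psi U\preceq-\mu I$, and Young's inequality yields
\[
x^T\Psi x\le-\tfrac\mu2\|z\|^2+\big(\tfrac2\mu\|U^T\Psi B\|^2+\|B^T\Psi B\|\big)\|e\|^2 .
\]
As $e\in\im M$, we have $\|M^+\|\,e^TMe\ge\|e\|^2$. With \eqref{gamma},
\[
2x^TX(A-\alpha I-BK)x\le-\tfrac\mu2\|z\|^2-2\|e\|^2,
\]
which is negative for $x\ne0$.
\end{proof}

The Lyapunov matrix $X$ is in general dense, although $K$ is sparse. This is how the construction avoids the restriction in \eqref{lmi}.

\subsection{The Learning Algorithm}

Given weights $Q\succ0$ and $R\succ0$, let
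\[
\bar Q=U^TQU,\quad \bar R=J^+R(J^+)^T,\quad \mu=\lambda_{\min}(\bar Q).
\]
Algorithm~\ref{alg} draws $C_0$ and $J$ at random, runs damped policy iteration on the blended system, and lifts every iterate by Lemma~\ref{le lift}.

\begin{algorithm}[htbp]
\small
\caption{Structured Damped Policy Iteration for Problem~\ref{prob}}\label{alg}
\textbf{Input}: $\mathcal{D}$, $\mathcal{G}$, $Q\succ0$, $R\succ0$, $q\in\{1,\dots,m_{\min}\}$.\\
\textbf{Output}: gains $K_1,K_2,\dots$ in $\SK$.
\begin{itemize}
\item[1.] Draw the free entries of $C_0$ and $J$ as independent standard Gaussians. Form \eqref{M}--\eqref{blend} from \eqref{data}. Put $k=0$, $L_0=0$ and $\alpha_0=1+\|\bar A\|$.
\item[2.] With $\bar A_k=\bar A-\alpha_kI-\bar BL_k$, solve
\[\bar A_k^TP_k+P_k\bar A_k+\bar Q+L_k^T\bar RL_k=0 .\]
\item[3.] Put $L_{k+1}=\bar R^{-1}\bar B^TP_k$. Let $K_{k+1}$ be the gain \eqref{K} for $(\alpha,P,L)=(\alpha_k,P_k,L_{k+1})$, with equality in \eqref{gamma}.
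\item[4.] Put $D_k=(L_{k+1}-L_k)^T\bar R(L_{k+1}-L_k)$. If $D_k\preceq\bar Q$, put
\[\alpha_{k+1}=\max\{0,\ \alpha_k-\mu/(4\|P_k\|)\}.\]
Otherwise put $\alpha_{k+1}=\alpha_k$. Increase $k$ by one and return to step 2.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th main}
Let Assumptions~\ref{as graph} and \ref{as data} hold, let $(A,B)$ be stabilizable, and let $\max\{1,\delta\}\le q\le m_{\min}$. With probability one, $(\bar A,\bar B)$ is stabilizable, Algorithm~\ref{alg} is well defined, and the following hold. Here $\bar P$ and $\bar L$ are the optimal value matrix and gain of the LQR problem $(\bar A,\bar B,\bar Q,\bar R)$.
\begin{itemize}
\item[(i)] For every $k$, $K_{k+1}\in\SK$ and $A-\alpha_kI-BK_{k+1}$ is Hurwitz.
\item[(ii)] The damping reaches zero after finitely many iterations, of which at most $\lceil8\alpha_0\|\bar P\|/\mu\rceil$ lower it. Once $\alpha_k=0$, the gain $K_{k+1}$ solves Problem~\ref{prob}.
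\item[(iii)] The gains $K_k$ converge to a solution $K_\infty$ of Problem~\ref{prob}, and $J^TK_\infty=\bar LW$.
\end{itemize}
\end{theorem}

\begin{remark}
Take $N=1$ and $q=m$. Then stabilizability gives $\delta=0$, and $M=\Pi=0$, so $C$ is not needed. With $U=W=I$, the blended system is the plant with input $J^Tu$, and $K_\infty$ is the optimal LQR gain. This is the conclusion of \cite[Theorem~1]{Jing}, with no unknown step size or initial damping. Explicit damping rules of this type are known \cite{Chen,Perdomo}, and we claim no novelty for step 4. For $N>1$, optimality refers to the blended system only.
\end{remark}

\section{Plants That Admit a Distributed Stabilizing Controller}\label{sec which}

We first give three bounds on the defect. Let $B_\perp$ be a block diagonal matrix whose columns are an orthonormal basis of $\ker B^T$, and let
\begin{equation}\label{ros}
\Sigma(\lambda,C)=\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}.
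\end{equation}
The \emph{subnetwork} on $S$ is the plant obtained by deleting the agents outside $S$.

\begin{lemma}\label{le defect}
\begin{itemize}
\item[(a)] If every subnetwork is stabilizable, then $\delta=0$.
\item[(b)] $\delta\le\max_{\re\lambda\ge0}\dim\ker(B_\perp^TAB_\perp-\lambda I)$.
\item[(c)] If \eqref{lmi} has a block diagonal solution $P\succ0$ for some $K_s$, then $\delta=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $S$ and $\lambda$ with $\re\lambda\ge0$, and write $Y=[(A-\lambda I)_S,\ B]$. In case (a), the rows of $Y$ that belong to $S$ have rank $n_S$ by the Hautus test. The $m_{S^c}$ input columns of $S^c$ are independent and vanish on those rows. Hence $\rank Y\ge n_S+m_{S^c}$.

Now let $C$ be any block diagonal matrix, and let $d=\dim\ker\Sigma(\lambda,C)$. The $n_S+m$ columns of $\Sigma(\lambda,C)$ that belong to the states of $S$ and to the inputs have rank at least $n_S+m-d$. They consist of $Y$ and at most $m_S$ further nonzero rows. Therefore $n_S+m_{S^c}-\rank Y\le d$. Since $B$ is injective, $d$ is the dimension of
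\[
\{x\in\mathbb{C}^n: Cx=0,\ (A-\lambda I)x\in\im B\}.
\]
For $C=B^T$, this space is $B_\perp\ker(B_\perp^TAB_\perp-\lambda I)$, which proves (b). For (c), take $C=B^TP$. Each $x$ in the space satisfies $x^*P(A-BK_s)x=\lambda x^*Px$, so \eqref{lmi} forces $x=0$.
\end{proof}

Write $A=A_D+A_C$, where $A_D=\diag\{A_{11},\dots,A_{NN}\}$ holds the local dynamics and $A_C$ holds the couplings.

\begin{theorem}\label{th generic}
Fix any $\mathcal{G}$ and $B$ that satisfy Assumption~\ref{as graph}, fix any $A_C$, and take $q=1$. Let the data satisfy Assumption~\ref{as data}.
\begin{itemize}
\item[(i)] For all $A_D$ outside a proper algebraic set, $\delta\le1$. For these plants, Problem~\ref{prob} is solvable if and only if $(A,B)$ is stabilizable, and then Algorithm~\ref{alg} solves it with probability one.
\item[(ii)] Let every agent be actuated. For all $A_D$ outside a proper algebraic set and every $\beta\ge0$, Algorithm~\ref{alg} applied to $(A+\beta I,B)$ yields with probability one a gain $K\in\SK$ such that all eigenvalues of $A-BK$ have real part less than $-\beta$.
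\item[(iii)] Let every $(A_{ii},B_i)$ be controllable. Then the conclusion of (ii) holds for $A=A_D+\theta A_C$, for all but finitely many $\theta\in\mathbb{R}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The discriminant of the characteristic polynomial of $B_\perp^TAB_\perp$ is a polynomial in $A_D$ (taken to be $1$ if $n-m\le1$). It is nonzero at $A_D=tB_\perp DB_\perp^T$ when $D$ is diagonal with distinct entries and $t$ is large. Outside its zero set, Lemma~\ref{le defect}(b) shows that $(A+\beta I,B)$ has defect at most one for every $\beta$. Now apply Theorem~\ref{th main}.

(ii) The sum of the squared maximal minors of the controllability matrix is also a polynomial in $A_D$. Since every $B_i\ne0$, there is a block diagonal $A_0$ with $(A_0,B)$ controllable. For large $t$, the pair $(A_0+A_C/t,B)$ is controllable, so the polynomial is nonzero at $A_D=tA_0$. Outside the zero sets of the two polynomials, Theorem~\ref{th main} applies to $(A+\beta I,B)$.

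(iii) For each of the finitely many subnetworks, the same sum of squares is a polynomial in $\theta$ that is nonzero at $\theta=0$. Outside their roots, all subnetworks of $(A+\beta I,B)$ are controllable. Apply Lemma~\ref{le defect}(a) and Theorem~\ref{th main}.
\end{proof}

The condition $\delta\le q$ is exactly what $q$ scalars per link require, if the design is to work on every connected graph and for every additional coupling $BF$ that enters through the inputs.

\begin{theorem}\label{th exact}
Let every agent be actuated and let $1\le q\le m_{\min}$. The following are equivalent.
\begin{itemize}
\item[(a)] $(A,B)$ is stabilizable and $\delta\le q$.
\item[(b)] For every connected $\mathcal{G}$ and every $F\in\mathbb{R}^{m\times n}$, some $K\in\SK$ with $\rank K(i,j)\le q$ for all $i\ne j$ makes $A+BF-BK$ Hurwitz.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $A$ by $A+BF$ changes neither stabilizability nor \eqref{defect}. So (a) implies (b), by Theorem~\ref{th main} with $(A+BF,B)$ given in place of \eqref{data}.

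Assume (b). Stabilizability follows at once. Suppose that $\delta>q$, and let $\lambda$ and $S$ attain \eqref{defect}. Then $S$ is neither empty nor all of $\mathcal{V}$. Let $\mathcal{G}$ be a path that visits all of $S$ first, so that one edge joins $S$ to $S^c$. Take $F=-B^+A$ and any $K$ as in (b), and put $Z=(A+BF-BK-\lambda I)_S$. Then
\[
\rank B_\perp^TZ=\rank[(A-\lambda I)_S,\ B]-m=n_S-m_S-\delta .
\]
Also $B^+Z=-(K+\lambda B^+)_S$. As $B^+$ is block diagonal, the rows of $B^+Z$ that belong to $S^c$ contain at most one nonzero block, which is an off-diagonal block of $-K$. Thus $\rank B^+Z\le m_S+q$. The rows of $B_\perp^T$ and $B^+$ together form an invertible matrix, so $\rank Z\le n_S-\delta+q<n_S$. Hence $\lambda$ is an eigenvalue of $A+BF-BK$, a contradiction.
\end{proof}

If only stabilization is wanted, the iteration can be replaced by a fixed number of linear algebra steps.

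\begin{corollary}\label{co poly}
Under the hypotheses of Theorem~\ref{th main}, if $\Phi$ and $\Delta$ are rational, a solution of Problem~\ref{prob} can be computed in expected time polynomial in their bit length.
\end{corollary}
\begin{proof}
Draw the free entries of $C_0$ and $J$ uniformly from $\{1,\dots,8n^2\}$. A nonzero polynomial of degree $d$ vanishes at such a point with probability at most $d/(8n^2)$ \cite{Schwartz}. By Lemma~\ref{le random} in the appendix, the blended system is therefore defined and stabilizable with probability at least $1/2$. Choose $U$ rational, and extract the controllable part $(A_c,B_c)$ of $(\bar A,\bar B)$ by Gaussian elimination.

Following Bass \cite{Armstrong}, let $\sigma$ be one plus the sum of the absolute entries of $A_c$, and solve
\[
(A_c+\sigma I)Y+Y(A_c+\sigma I)^T=2B_cB_c^T .
\]
Controllability gives $Y\succ0$. The matrix $A'=A_c-B_cB_c^TY^{-1}$ satisfies $A'Y+YA'^T=-2\sigma Y$, so it is Hurwitz. Extending $B_c^TY^{-1}$ by zero gives a stabilizing gain $L$ for $(\bar A,\bar B)$.

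Solve \eqref{lyapineq} with equality for $\alpha=0$ and $\mu=1$. If any step fails or $P\not\succ0$, draw again. Otherwise return \eqref{K}, with $\gamma$ obtained by replacing each norm in \eqref{gamma} by the sum of the absolute entries. One trial has a fixed number of stages. Each stage forms products of at most $n$ matrices or performs Gaussian elimination over the rationals, and so takes polynomial time.
\end{proof}

\begin{remark}
Corollary~\ref{co poly} puts no prescribed bound on the gain, so it does not conflict with \cite{Blondel}. We do not claim that a sparse solution of \eqref{lmi} always implies our hypotheses. Under Assumption~\ref{as graph}, a block diagonal solution does, by Lemma~\ref{le defect}(c), and any exceptions lie in the null set of Theorem~\ref{th generic}(i).
\end{remark}

\section{Examples}\label{sec ex}

The examples below are worked out analytically.

\emph{1) The threshold $\delta\le m_{\min}$ is sharp.} On the path $1$--$2$--$3$, let $x_1=\xi_1$, $x_2=(\xi_2,y_2)$ and $x_3=(\xi_3,y_3)$, where $\xi_i\in\mathbb{R}^w$, $y_i\in\mathbb{R}^q$ and $w\ge q$. Let
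\[
\dot\xi_1=u_1,\quad\dot\xi_2=\xi_1,\quad\dot\xi_3=\xi_2,\quad\dot y_2=u_2,\quad\dot y_3=u_3 .
\]
The plant is controllable, its couplings follow the graph, and $m_{\min}=q$. Lemma~\ref{le defect}(b) gives $\delta\le w$. Only agent 1 can move $\xi_3$, and it cannot observe $\xi_3$.

For $K\in\SK$, the $3w$ rows of $A-BK$ that belong to $\xi_1,\xi_2,\xi_3$ are supported on the $2w+q$ columns of $\xi_1,\xi_2,y_2$. If $w=q+1$, then $A-BK$ is singular and Problem~\ref{prob} has no solution. So for no value of $m_{\min}$ can the threshold be raised to $m_{\min}+1$.

If $w=q$, Theorem~\ref{th main} applies. For $w=q=1$, take $Cx=(\xi_1,y_2,y_3)$ and $J=(1,1,1)^T$. Then $M$ is the Laplacian of the path. In the coordinates $z=((\xi_1+y_2+y_3)/3,\xi_2,\xi_3)$, the blended system is a triple integrator with $\bar B=(1/3,0,0)^T$. The gain $L=(9,9,3)$ places its poles at $-1$, and \eqref{K} becomes
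\begin{align*}
u_1&=-3\xi_1-\gamma(\xi_1-y_2),\\
u_2&=-3y_2-9\xi_2-\gamma(2y_2-\xi_1-y_3),\\
u_3&=-3y_3-3\xi_3-\gamma(y_3-y_2).
\end{align*}
For $\gamma=1$, the closed-loop characteristic polynomial is $s^5+13s^4+54s^3+81s^2+36s+3$, which is Hurwitz by Routh's test. The plant states $y_3$ and $y_2$ relay the information about $\xi_3$ to agent 1.

\emph{2) Sparse Lyapunov matrices can be absent on an open set.} Let $\mathcal{G}$ be connected and let the couplings follow $\mathcal{G}$. Let agents $1,2,3$ be scalar, and let $2$ and $3$ be unactuated leaves attached to $1$, with $A_{22},A_{33}>0$. Let all agents other than $2$ and $3$ be actuated.

Given $P\succ0$ with the pattern of $\mathcal{G}$, choose $x\ne0$ supported on $\{2,3\}$ with $(Px)_1=0$. Then $Px$ is supported on $\{2,3\}$, so $B^TPx=0$ and
\[
x^TP(A-BK_s)x=P_{22}A_{22}x_2^2+P_{33}A_{33}x_3^2>0 .
\]
Thus \eqref{lmi} has no sparse solution, whatever $K_s$ is.

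On the other hand, almost every plant with this pattern is controllable, because one of them is. To obtain one, take $A_{22}\ne A_{33}$, $A_{21}=A_{31}=1$, no other couplings, and controllable pairs $(A_{ii},B_i)$ for $i\in\mathcal{V}_a$. By Theorem~\ref{th generic}(i), Algorithm~\ref{alg} succeeds on almost all of this open set.

\emph{3) Unobserved agents and large gains.} On the path $1$--$2$--$3$ with scalar agents, let $A$ be tridiagonal with positive entries on its three diagonals. Suppose that only agent 1 is actuated, with $B_1=1$. The plant is controllable, but agent 3 has no actuated neighbor.

For $K\in\SK$, let $-\kappa$ be the $(1,1)$ entry of $A-BK$, and let $p$ be its characteristic polynomial. If all roots of $p$ had nonpositive real part, then $p(A_{33})>0$, and the trace would give $\kappa\ge A_{22}+A_{33}>0$. This contradicts $p(A_{33})=-(A_{33}+\kappa)A_{23}A_{32}$. So Assumption~\ref{as graph} cannot be dropped, even for generic plants.

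Now let $B=\diag\{1,b,b\}$ with $b\ne0$, so that Theorem~\ref{th main} applies. A bounded sequence of solutions with $b\to0$ would have a limit point of the kind just excluded. Hence the norm of every solution of Problem~\ref{prob} tends to infinity as $b\to0$, although one centralized gain stabilizes the plant for all $b$. Large gains are therefore sometimes unavoidable.

\section{Conclusions}\label{sec con}

We have shown that damped policy iteration can be run within the gains that respect a prescribed graph. If the actuated agents form a connected dominating set, it almost surely stabilizes every stabilizable plant with $\delta\le m_{\min}$. This threshold is sharp, and almost every plant meets it. The analysis assumes exact data and centralized computation, and the gain it produces may be much larger than necessary. Noisy data, distributed computation of the gain, and minimization of the LQR cost over $\SK$ are not addressed here.

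\section{Appendix: Proof of Theorem~\ref{th main}}

The key step is the following lemma. Its proof uses the defect form of Rado's theorem \cite{Rado,Perfect}: if subspaces $\mathcal{U}_1,\dots,\mathcal{U}_m$ of a finite-dimensional vector space satisfy $\dim\sum_{a\in\mathcal{I}}\mathcal{U}_a\ge|\mathcal{I}|-d$ for every index set $\mathcal{I}$, then there are vectors $v_a\in\mathcal{U}_a$ that span a space of dimension at least $m-d$.

\begin{lemma}\label{le random}
Let $(A,B)$ be stabilizable and $\max\{1,\delta\}\le q\le m_{\min}$. There is a nonzero complex polynomial $\varphi$ of degree at most $3n^2$ in the free entries of $C_0$ with the following property. If $\varphi(C_0)\ne0$, then $C_0B$ is invertible, and there is a nonzero complex polynomial $\psi$ of degree at most $n^2$ such that, whenever $\psi(J)\ne0$, all $J_i$ have rank $q$ and $(\bar A,\bar B)$ is stabilizable.
\end{lemma}
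\begin{proof}
Let $f(\lambda,C_0)=\det\Sigma(\lambda,C_0)$. This polynomial has degree at most one in each entry of $C_0$, and total degree $m$ in $C_0$. From
\[
f=\det(A-\lambda I)\det\big(C_0(\lambda I-A)^{-1}B\big)
\]
we see that it has degree $n-m$ in $\lambda$, with leading coefficient $\pm\det(C_0B)$. That coefficient is a nonzero polynomial, as $C_0=B^T$ shows. Factor $f=f_0(\lambda)f_1(\lambda,C_0)$ over $\mathbb{C}$, where $f_0$ collects the irreducible factors that do not involve $C_0$.

\emph{Step 1: the roots of $f_1$.} Every irreducible factor of $f_1$ involves some entry of $C_0$. Since $f$ has degree at most one in that entry, the factor occurs only once. By Gauss's lemma, $f_1$ is then square-free and coprime to $f_0$ as a polynomial in $\lambda$ over the field of rational functions of $C_0$. So the resultant $\rho(C_0)$ of $f_1$ and $f_0\,\partial_\lambda f_1$ with respect to $\lambda$ is a nonzero polynomial, of degree at most $2nm$. (Put $\rho=1$ if $f_1$ does not involve $\lambda$.)

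If $\rho(C_0)\det(C_0B)\ne0$, then $\partial_\lambda f\ne0$ at every root of $f_1(\cdot,C_0)$. By Jacobi's formula, the adjugate of $\Sigma$ is nonzero there. Hence $\dim\ker\Sigma(\lambda,C_0)=1\le q$ at these roots.

\emph{Step 2: the roots of $f_0$.} Let $f_0(\lambda)=0$ with $\re\lambda\ge0$. There are at most $n-m$ such points, and they do not depend on $C_0$. Put
\[
\mathcal{X}=\{x\in\mathbb{C}^n:(A-\lambda I)x\in\im B\}.
\]
Since $[A-\lambda I,\ B]$ has rank $n$ and $B$ is injective, $\dim\mathcal{X}=m$. Moreover, $\dim\ker\Sigma(\lambda,C_0)=m-\dim C_0\mathcal{X}$.

A row of $C_0$ that belongs to agent $i$ ranges, over $\mathbb{C}$, through the space of linear functionals on $\mathcal{X}$ that depend on $x_i$ only. Take a set $\mathcal{I}$ of rows, and let $S$ be the set of agents that own none of them. The sum of the corresponding spaces is the annihilator of $\{x\in\mathcal{X}:x_i=0\text{ for all }i\notin S\}$. The latter space has dimension $n_S+m-\rank[(A-\lambda I)_S,\ B]$. So the sum has dimension
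\[
\rank[(A-\lambda I)_S,\ B]-n_S\ \ge\ m_{S^c}-\delta\ \ge\ |\mathcal{I}|-q .
\]
By Rado's theorem, $\dim C_0\mathcal{X}\ge m-q$ for some complex block diagonal $C_0$. Hence some minor of $\Sigma(\lambda,C_0)$ of order $n+m-q$ is a nonzero polynomial in $C_0$, of degree at most $m$.

Let $\varphi$ be the product of $\det(C_0B)$, $\rho$, and one such minor for each of these $\lambda$. Its degree is at most $m+2nm+(n-m)m\le3n^2$.

\emph{Step 3: the choice of $J$.} Fix $C_0$ with $\varphi(C_0)\ne0$. Replacing $C_0$ by $C$ does not change the rank of $\Sigma$. So $\Sigma(\lambda,C)$ is singular at no more than $n-m$ points with $\re\lambda\ge0$, and its nullity at each of them is at most $q$. At such a point, let
\[
\mathcal{Y}_\lambda=\{y\in\mathbb{C}^m:[p^T,\ y^T]\,\Sigma(\lambda,C)=0\text{ for some }p\}.
\]
Its dimension $d$ is at most $q$. Let the columns of $Y_\lambda$ be a basis of it. The determinant of the first $d$ rows of $J^TY_\lambda$ is a nonzero polynomial in $J$.

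Let $\psi$ be the product of these determinants and of the leading $q\times q$ minors of the blocks $J_i$. Its degree is at most $(n-m)q+|\mathcal{V}_a|q\le n^2$. If $\psi(J)\ne0$, then every $J_i$ has rank $q$, and $J^T$ is injective on every $\mathcal{Y}_\lambda$.

\emph{Step 4: the Hautus test.} Suppose that $v^T(\bar A-\lambda I)=0$ and $v^T\bar B=0$, with $v\ne0$ and $\re\lambda\ge0$. Put $p=W^Tv$, which is nonzero because $WU=I$. Then $p^TB=v^T\bar BJ^T=0$ and $p^T(A-\lambda I)U=0$. By \eqref{split},
\[
p^T(A-\lambda I)=-y^TC,\quad\text{where } y^T=-p^T(A-\lambda I)B\Pi .
\]
Thus $[p^T,\ y^T]\,\Sigma(\lambda,C)=0$. So $\lambda$ is one of the points of Step 3, and $y\in\mathcal{Y}_\lambda$. Since $\Pi J=0$, we have $J^Ty=0$, and therefore $y=0$. But then $p^T[A-\lambda I,\ B]=0$, which contradicts the stabilizability of $(A,B)$.
\end{proof}

\emph{Proof of Theorem~\ref{th main}.} The real zeros of a nonzero complex polynomial form a null set. By Lemma~\ref{le random} and Fubini's theorem, with probability one the blended system is defined and stabilizable. Fix such a draw.

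(i) The matrix $\bar A_0=\bar A-\alpha_0I$ is Hurwitz. Suppose that $\bar A_k$ is Hurwitz. Then step 2 has a unique solution $P_k\succ0$. Completing the square gives, for every $L$,
\begin{equation}\label{square}
\begin{split}
&(\bar A-\alpha_kI-\bar BL)^TP_k+P_k(\bar A-\alpha_kI-\bar BL)\\
&\quad=-\bar Q-D_k-L^T\bar RL\\
&\qquad+(L-L_{k+1})^T\bar R(L-L_{k+1}).
\end{split}
\end{equation}
For $L=L_{k+1}$, the right side is at most $-\mu I$. By Lemma~\ref{le lift}, $A-\alpha_kI-BK_{k+1}$ is Hurwitz. Step 4 ensures $2(\alpha_k-\alpha_{k+1})P_k\preceq\frac\mu2I$, so $\bar A_{k+1}^TP_k+P_k\bar A_{k+1}\preceq-\frac\mu2I$. Hence $\bar A_{k+1}$ is Hurwitz, and (i) follows by induction.

(ii) Suppose that $D_k\preceq\bar Q$. Take $L=\bar L$ in \eqref{square} and write $A_*=\bar A-\bar B\bar L$. Since $\alpha_kP_k\succeq0$,
\[
A_*^TP_k+P_kA_*\succeq-2(\bar Q+\bar L^T\bar R\bar L)=2(A_*^T\bar P+\bar PA_*).
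\]
As $A_*$ is Hurwitz, $P_k\preceq2\bar P$. So whenever the test in step 4 is passed, the damping either becomes zero or drops by at least $\mu/(8\|\bar P\|)$. This bounds the number of reductions, and shows that $\alpha_k$ is eventually constant.

Once it is constant, \eqref{square} and step 2 give
\[
\bar A_{k+1}^T(P_k-P_{k+1})+(P_k-P_{k+1})\bar A_{k+1}=-D_k .
\]
Thus $P_k\succeq P_{k+1}\succ0$, as in \cite{Kleinman}. So $P_k$ and $L_k$ converge, and $D_k\to0$. The test is therefore passed for all large $k$, which forces the constant value of $\alpha_k$ to be zero. The last claim of (ii) follows from (i).

(iii) Passing to the limit in steps 2 and 3 shows that $\lim P_k$ is a positive semidefinite solution of
\[
\bar A^TP+P\bar A+\bar Q-P\bar B\bar R^{-1}\bar B^TP=0 .
\]
Since $(\bar A,\bar B)$ is stabilizable and $\bar Q\succ0$, the only such solution is $\bar P$. Hence $L_k\to\bar L$. The gain in step 3 depends continuously on $(P_k,L_{k+1})$, so $K_k$ converges to the gain $K_\infty\in\SK$ built from $(0,\bar P,\bar L)$. This triple satisfies \eqref{lyapineq}, so $A-BK_\infty$ is Hurwitz by Lemma~\ref{le lift}. Finally, $J^TM=0$ gives $J^TK_\infty=\bar LW$. \hfill$\square$

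\end{document}
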